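# Cubic and Faster Convergence of the Predictor-Corrector Interior-Point Method with Positive Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapia, Zhang, Saltzman and Weiser identified Mehrotra's predictor-corrector method as the level-1 composite Newton interior-point method. Assuming convergence to a strictly complementary, nondegenerate vertex solution, they proved a quadratic rate, and a cubic rate for a variant whose iterates may become negative. We show that neither negative iterates nor nondegeneracy is needed. Near a strictly complementary solution of any linear program, and under explicit conditions on its parameters, the level-$m$ method has Q-order $m+2$ with positive iterates. From any strictly feasible point, Mehrotra's direction and centering rule, with a suitable steplength, either reach a solution or converge Q-cubically to a strictly complementary one. A safeguarded level-$m$ variant combines Q-order $m+2$ with a polynomial iteration bound. Finally, from a strictly feasible point close to a strictly complementary solution, Mehrotra's direction with a fixed barrier parameter and an exact line search attains any accuracy in a number of iterations bounded independently of that accuracy. Suitable parameters therefore give the duality gap infinite R-order.

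## 1 Introduction

Subsection 1.1 describes the composite Newton interior-point method, and Subsection 1.2 reviews what is known about its rate of convergence. Section 2 contains a componentwise estimate of the composite step that requires no nondegeneracy. In Section 3 we deduce local Q-order $m+2$ for the usual fraction-to-the-boundary steplength. This contradicts the assertion of Tapia, Zhang, Saltzman and Weiser (1991) that cubic convergence requires allowing negative iterates. In Section 4 we change the steplength rule and obtain the same rate from every strictly feasible point, with none of the three hypotheses of their convergence theorem. Section 5 shows that, when strictly feasible points exist, another choice of the two scalar parameters takes the predictor-corrector method beyond every finite R-order. Section 6 contains concluding remarks.

### 1.1 The Composite Newton Interior-Point Method

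We study the linear program

$$\text{minimize } c^Tx \quad \text{subject to } Ax=b,\ x\ge 0,$$

where $A\in\mathbb R^{l\times n}$ has rank $l$ and $1\le l<n$. We assume that it has an optimal solution. With $z=(x,y,\lambda)$, the optimality conditions are

$$F(z)\equiv\begin{pmatrix}Ax-b\\ A^T\lambda+y-c\\ xy\end{pmatrix}=0,\qquad (x,y)\ge0. \tag{1.1}$$

Products, quotients and square roots of vectors are componentwise, and $\|\cdot\|$ is the maximum norm. We write $e$ for the vector of ones and $\hat e=(0,0,e)$. A point is *positive* if $(x,y)>0$, and *strictly feasible* if it also satisfies the linear equations in (1.1). A solution is *strictly complementary* if $x+y>0$. Put

$$p=xy,\qquad \mu=e^Tp/n,\qquad p_{\min}=\min_i p_i,\qquad \rho=\mu/p_{\min}.$$

At a positive point $F'(z)$ is nonsingular. For $m\ge1$, the *level-$m$ step* with barrier parameter $\nu=\sigma\mu\ge0$ is $\Delta z=z^{(m)}-z$, where

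$$\begin{aligned}
F'(z)(z^{(0)}-z)&=-F(z),\\
F'(z)(z^{(j)}-z^{(j-1)})&=-F(z^{(j-1)})+\nu\hat e,\qquad j=1,\dots,m.
\end{aligned}\tag{1.2}$$

It costs one factorization and $m+1$ solves.

**Algorithm 1 (Level-$m$ Composite Newton Interior-Point Method)**

Given a positive $z_0$, for $k=0,1,\dots$ do

(1) Compute the level-$m$ step $\Delta z$ at $z_k$, choosing $\sigma_k\ge0$ after the first solve.

(2) Choose $\tau_k\in(0,1)$ and set $\alpha_k=\min(1,\tau_k\alpha_{\max})$, where $\alpha_{\max}$ is the supremum of the steplengths that keep $(x,y)\ge0$.

(3) Set $z_{k+1}=z_k+\alpha_k\Delta z$.

With *separate steplengths*, Steps (2) and (3) are applied once to $x$ and once to $(y,\lambda)$. We say that $z_k\to z_*$ with *Q-order* $q$ if $\|z_{k+1}-z_*\|\le C\|z_k-z_*\|^q$ for some constant $C$ and all $k$.

### 1.2 The Predictor-Corrector Method and Its Known Rates

By Theorem 2.1 of Tapia, Zhang, Saltzman and Weiser (1991), the level-1 step is the predictor-corrector step of Mehrotra (1992). The predictor is $\Delta z_a=z^{(0)}-z$. Let $\alpha_a$ be the largest steplength in $[0,1]$ along it that keeps $(x,y)\ge0$. Let $\mu_a$ be the value of $\mu$ after the longest such predictor step, taken with either common or separate steplengths. Mehrotra's centering rule is $\sigma=(\mu_a/\mu)^3$.

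At a strictly feasible point $\Delta x_a^T\Delta y_a=0$. The Newton equations then give $y^T\Delta x_a=-\|\sqrt{y/x}\,\Delta x_a\|_2^2$ and $x^T\Delta y_a=-\|\sqrt{x/y}\,\Delta y_a\|_2^2$, and these two numbers sum to $-n\mu$. Hence $\mu_a\le(1-\alpha_a)\mu$. At such points Mehrotra's rule therefore satisfies, with $m=1$,

$$0\le\sigma\le(1-\alpha_a)^{m+2}. \tag{1.3}$$

Theorem 3.1 of Tapia, Zhang, Saltzman and Weiser treats $m=1$ with a strictly feasible start. It assumes

(i) strict complementarity,

(ii) that $x_*$ is a nondegenerate vertex, and

(iii) that the iterates converge to the solution $z_*$.

It gives Q-order two if $\sigma_k$ and $1-\tau_k$ are $O(\mu_k)$. It gives Q-order three if $\sigma_k=O(\mu_k^2)$ and eventually $\alpha_k=1$, whatever the signs of the iterates.

Later analyses of Mehrotra-type methods modify or safeguard the algorithm. Zhang and Zhang (1996) obtain a subquadratic rate, and Salahi, Peng and Terlaky (2007) a superlinear one. Winternitz, Nicholls, Tits and O'Leary (2012) obtain a quadratic rate under nondegeneracy assumptions. We know of no earlier proof of a cubic rate for Mehrotra's method with positive iterates.

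Higher orders are known for other algorithms. Wright and Zhang (1996) reuse a factorization to get superquadratic convergence. Stoer, Wechs and Mizuno (1998) and Potra and Stoer (2009) search along polynomial curves in neighborhoods of a central path. When a strictly complementary solution exists, they reach order $m+2$ with $m+1$ solves. Nesterov (2024) obtains a cubic rate with a parabolic search.

The exponent $m+2$ is thus not new in itself. Sections 3 and 4 show that the composite Newton step attains it along a straight line. Section 5 exceeds it, in the sense of R-order, with two solves per iteration.

## 2 Composite Newton near the Solution Set

By the theorem of Goldman and Tucker (1956), (1.1) has a strictly complementary solution. All such solutions determine the same partition $B=\{i:x_i>0\}$, $N=\{i:y_i>0\}$. For any $z$ define

$$(w_i,s_i)=(x_i,y_i)\ \text{ for } i\in B,\qquad (w_i,s_i)=(y_i,x_i)\ \text{ for } i\in N.$$

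Then $p=ws$, and a strictly complementary solution has $w>0$ and $s=0$. Put

$$\delta=\max\{\|s\|,\ \|Ax-b\|,\ \|A^T\lambda+y-c\|\},$$

and at a positive point put $\xi=\min_i w_i$ and $\epsilon=\delta/\xi$. Constants in $O(\cdot)$ depend only on the problem and on the quantities fixed in the statement being proved. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$.

Let $\mathcal V$ be the space of pairs $(\Delta w,\Delta s)$ that arise from solutions of $A\Delta x=0$, $A^T\Delta\lambda+\Delta y=0$. It has dimension $n$, and $\Delta w^T\Delta s=0$ on it. Define

$$T=\{t:(t,0)\in\mathcal V\},\qquad W=\{v:(u,v)\in\mathcal V\text{ for some }u\}.$$

Then $\dim T+\dim W=n$. Also $T\perp W$, since $(u+t)^Tv=u^Tv=0$ whenever $t\in T$ and $(u,v)\in\mathcal V$. Fix a linear map $L$ on $W$ with $(Lv,v)\in\mathcal V$. Then

$$(u,v)\in\mathcal V\iff v\in W\text{ and }u-Lv\in T. \tag{2.1}$$

Under (i) and (ii), the columns of $A$ indexed by $B$ form a nonsingular matrix, so $T=\{0\}$. In general the Jacobian may be singular at the solutions. In place of a bound on its inverse we use the scaled projection bound of Dikin (1974), Stewart (1989) and Todd (1990). The proof below follows Stewart.

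**Lemma 2.1** *There is a constant $\chi$ such that $\|t\|+\|Dv\|\le\chi\|t+Dv\|$ for all $t\in T$, all $v\in W$ and all positive diagonal matrices $D$.*

*Proof.* It suffices to bound $\|t\|$. If no bound exists, there are sequences with $t_k\to t\in T$, $\|t\|=1$ and $D_kv_k\to-t$. For large $k$ we then have $t_i[v_k]_i<0$ whenever $t_i\ne0$. This contradicts $t^Tv_k=0$. □

The predictor is known to be $O(\mu)$ near the central path even for degenerate problems; see Ye, Güler, Tapia and Zhang (1993) and Mehrotra (1993). The next lemma shows that each solve gains a factor $\epsilon$ in every component of $s$, relative to the size of that component.

**Lemma 2.2** *Fix $m\ge1$ and $\kappa>0$. There is $\epsilon_0>0$ such that, for every positive $z$ with $\epsilon\le\epsilon_0$ and every $\nu$ with*

$$0\le\nu\le\kappa\,\epsilon^m\delta\min_i s_i, \tag{2.2}$$

*we have*

$$\|z^{(j)}-z\|=O(\delta),\qquad \|s^{(j)}/s\|=O(\epsilon^{j+1}),\qquad j=0,\dots,m. \tag{2.3}$$

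*Moreover $1-\alpha_a=O(\epsilon)$ and $\mu_a=O(\epsilon\mu)$. These two bounds and the case $j=0$ do not involve $\nu$.*

*Proof.* Put $q^{(j)}=(w/s)s^{(j)}$, so that $\|s^{(j)}\|\le\epsilon\|q^{(j)}\|$. Dividing the last block of (1.2) by $s$ gives

$$w^{(0)}-w+q^{(0)}=0, \tag{2.4}$$

$$w^{(j)}-w^{(j-1)}+q^{(j)}=\frac{\nu}{s}-\frac{w^{(j-1)}-w}{w}\,q^{(j-1)},\qquad j\ge1. \tag{2.5}$$

The linear equations of (1.1), together with $s=0$, form a consistent linear system whose residual at $z$ has norm $\delta$. This system therefore has a solution whose $w$-part $\hat w$ satisfies $\|\hat w-w\|=O(\delta)$. Every $z^{(j)}$ satisfies the linear equations of (1.1), so $(w^{(j)}-\hat w,s^{(j)})\in\mathcal V$. By (2.1), $s^{(j)}\in W$, and $T$ contains

$$t^{(0)}=w^{(0)}-\hat w-Ls^{(0)},\qquad t^{(j)}=w^{(j)}-w^{(j-1)}-L(s^{(j)}-s^{(j-1)})\quad(j\ge1).$$

Take $\epsilon_0\le1$ with $\chi\|L\|\epsilon_0\le1/2$. By (2.4), $t^{(0)}+q^{(0)}=w-\hat w-Ls^{(0)}$. Lemma 2.1 with $D=\operatorname{diag}(w/s)$ gives $\|q^{(0)}\|\le O(\delta)+\frac12\|q^{(0)}\|$. Thus $q^{(0)}$ and $w^{(0)}-w$ are $O(\delta)$.

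The same argument applied to (2.5) gives

$$\|q^{(j)}\|\le2\chi\left[\kappa\epsilon^m\delta+\left(\frac{\|w^{(j-1)}-w\|}{\xi}+\|L\|\epsilon\right)\|q^{(j-1)}\|\right].$$

Induction on $j$, using this inequality and (2.5), yields $q^{(j)}=O(\epsilon^j\delta)$ and $w^{(j)}-w=O(\delta)$ for $j\le m$. Hence $\|s^{(j)}/s\|\le\|q^{(j)}\|/\xi=O(\epsilon^{j+1})$ and $s^{(j)}-s=O(\delta)$. The change in $\lambda$ is $O(\delta)$ by the second block of (1.1), because $A^T$ is injective. This proves (2.3).

Finally, $w^{(0)}/w=e+O(\epsilon)$ and $s^{(0)}/s=O(\epsilon)$. After decreasing $\epsilon_0$, this gives $1-\alpha_a=O(\epsilon)$. Steplengths in $[\alpha_a,1]$ along the predictor multiply each $s_i$ by $O(\epsilon)$ and each $w_i$ by $O(1)$. Therefore $\mu_a=O(\epsilon\mu)$. □

## 3 Cubic Convergence

Let $\bar z$ be a strictly complementary solution, and let $U$ be a closed ball about it on which $w>0$. At positive points of $U$,

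$$\delta\asymp\epsilon\asymp\|F(z)\|,\qquad \min_i s_i\asymp p_{\min},\qquad \mu=O(\delta).$$

Suppose that $\delta$ is small and that the step satisfies

$$\Delta z=O(\delta),\qquad s^{(m)}=O(\delta^{m+2}),\qquad s^{(m)}\ge-C\delta^{m+1}s \tag{3.1}$$

for a constant $C$. Then $w+\alpha\Delta w>0$ for $\alpha\in[0,1]$, and $(1-\alpha)s+\alpha s^{(m)}\ge0$ for $0\le\alpha\le1-C\delta^{m+1}$. If $1-\tau=O(\delta^{m+1})$, the steplength of Algorithm 1 therefore satisfies

$$1-\alpha=O(\delta^{m+1}). \tag{3.2}$$

The next iterate is $z_+=z^{(m)}-(1-\alpha)\Delta z$. Since $\delta(\cdot)$ is Lipschitz continuous and $\delta(z^{(m)})=\|s^{(m)}\|$, we obtain

$$z_+-z=O(\delta),\qquad\delta(z_+)=O(\delta^{m+2}). \tag{3.3}$$

Separate steplengths each satisfy (3.2), so (3.3) holds for them too. The following theorem gives three parameter choices that secure (3.1).

**Theorem 3.1** *Let $\bar z$ be a strictly complementary solution, and fix $m\ge1$ and $\kappa\ge1$. Write $f_k=\|F(z_k)\|$. Run Algorithm 1, with common or separate steplengths, so that $0<1-\tau_k\le\kappa f_k^{m+1}$ and one of the following holds throughout:*

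(a) *$\sigma_k\rho_k\le\kappa f_k^{m+1}$;*

(b) *$\sigma_k\le(\mu_a/\mu)^{m+2}$ at $z_k$, $\ 1-\tau_k\ge f_k^{m+1}/\kappa$, and $f_0\rho_0\le\kappa$;*

(c) *$\sigma_k\le\kappa f_k^{m+1}$, and $\bar x$ is a nondegenerate vertex.*

*If $z_0$ is positive and sufficiently close to $\bar z$, feasible or not, then the iterates are positive and converge with Q-order $m+2$ to a strictly complementary solution. Moreover $f_{k+1}=O(f_k^{m+2})$.*

*Proof.* We first verify (3.1) at an iterate in $U$ with small $\delta$.

In case (a), $\nu=\sigma\rho\,p_{\min}=O(\delta^{m+1}\min_i s_i)$. Thus (2.2) holds with a suitable constant, and (2.3) implies (3.1).

In case (b), Lemma 2.2 gives $\sigma=O(\delta^{m+2})$. As long as $f\rho\le\kappa$, we have $\sigma\rho=O(\delta^{m+1})$, and the argument for (a) applies. By the steplength rule, (2.3) and (3.2), each component of $s_+/s$ lies between $1-\tau$ and $O(\delta^{m+1})$. Each component of $w_+/w$ lies in $[1/2,2]$. The lower bound on $1-\tau$ now gives $\rho_+=O(\rho)$. By (3.3), $f_+\rho_+\le f\rho$ for small $\delta$, so the inequality $f\rho\le\kappa$ persists.

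In case (c), $\nu=O(\delta^{m+2})$ and $T=\{0\}$. Hence $w^{(j)}-w^{(j-1)}=L(s^{(j)}-s^{(j-1)})$ for $j\ge1$. Write (2.5) as

$$s^{(j)}=\frac{\nu}{w}-\frac{s}{w}\,(w^{(j)}-w^{(j-1)})-\frac{w^{(j-1)}-w}{w}\,s^{(j-1)}. \tag{3.4}$$

Lemma 2.2 gives $w^{(0)}-w=O(\delta)$ and $|s^{(0)}|\le O(\delta)s$. Taking norms in (3.4) and absorbing the term $O(\delta)\|s^{(j)}\|$, we find by induction that

$$s^{(j)}=O(\delta^{j+2}),\qquad w^{(j)}-w^{(j-1)}=O(\delta^{j+1}),\qquad 1\le j\le m.$$

A second induction in (3.4), this time componentwise, gives

$$|s^{(j)}-\nu/w|\le O(\delta^{j+1})\,s+O(\delta)\,\nu e.$$

For small $\delta$ the last term is at most $\nu/w$, and (3.1) follows.

Thus (3.3) holds in all three cases. If $z_0$ is close enough to $\bar z$, induction shows that $\delta_{k+1}\le\delta_k/2$ and that the iterates stay within $O(\delta_0)$ of $z_0$, hence in $U$. They converge to a point $z_*\in U$ with $\delta(z_*)=0$, which is a strictly complementary solution. Summing the steps gives $\|z_k-z_*\|=O(\delta_k)$, and Lipschitz continuity gives $\delta_k=O(\|z_k-z_*\|)$. Both rates now follow from (3.3). □

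For $m=1$, case (c) gives the cubic rate of Tapia, Zhang, Saltzman and Weiser under their hypotheses and their condition on $\sigma_k$, with an interior step in place of $\alpha_k=1$. Cases (a) and (b) dispense with nondegeneracy. Case (a) places no restriction on the centrality of the starting point, and case (b) includes Mehrotra's centering rule.

Those authors argued that $1-\alpha_k$ is of first order, as it is for the Newton step, because the corrector is a second-order perturbation. However, the steplength depends on the ratios $\Delta s_i/s_i$, and $s$ is itself of first order. The corrector therefore changes these ratios at first order. By (2.3), it cancels exactly the term that shortens the Newton step.

The exponent in the one-step estimate (3.3) cannot be increased. Consider minimizing $x_2$ subject to $x_1+x_2=1$, $x\ge0$, for which $x^Ty=x_2+y_1$ on the linear equations. Take $x=(1-h,h)$, $y=(2h,1+2h)$, $\lambda=-2h$ and $\nu=0$. Then (1.2) gives

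$$y_1^{(j)}=-x_2^{(j)},\qquad x_2^{(0)}=\frac{2h^2}{1+h},\qquad x_2^{(j+1)}=x_2^{(j)}\,\frac{h+x_2^{(j)}}{1+h}.$$

Hence $y_1^{(m)}\sim-2h^{m+2}$ as $h\to0$. Any common steplength that keeps $y_1\ge0$ leaves a gap of at least $(3+o(1))h^{m+2}$.

## 4 Cubic Convergence from Any Strictly Feasible Point

From now on we assume that strictly feasible points exist. We begin with some standard facts; compare Güler and Ye (1993).

Let $\bar z$ be a strictly complementary solution, and let $z'$ be a fixed strictly feasible point. If $z$ satisfies the linear equations, orthogonality on $\mathcal V$ gives

$$\bar w^Ts=n\mu,\qquad w^Ts'+s^Tw'=n(\mu+\mu').$$

Consequently, for strictly feasible points with $\mu$ below a fixed bound,

$$w=O(1),\qquad\delta=\|s\|\asymp\mu,\qquad 1/\xi=O(\rho),\qquad p_{\min}=O(\min_i s_i). \tag{4.1}$$

The first identity also shows that $\mu$ is an affine function on the solution set of the linear equations. Summing the last block of (1.2) then gives $\mu(z^{(m)})=\nu$. With $z(\alpha)=z+\alpha\Delta z$, we have

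$$\mu(z(\alpha))=(1-\alpha+\alpha\sigma)\mu. \tag{4.2}$$

Salahi, Peng and Terlaky (2007) showed that Mehrotra's rule can force very short steps in the neighborhood $p_{\min}\ge\gamma\mu$. Given $\mu_0=\mu(z_0)$, we work instead in

$$\mathcal N(\gamma)=\{z\text{ strictly feasible}:\ \mu\le\mu_0,\ \ p_{\min}\ge\gamma\mu^{4/3}\}.$$

The idea of letting centrality deteriorate as the gap decreases comes from the affine scaling methods of Mizuno and Nagasawa (1993), Tunçel (1994), and Monteiro and Wright (1995).

**Lemma 4.1** *Fix $\gamma>0$ and $m\ge1$, and consider level-$m$ steps that satisfy (1.3). There is a constant $C>0$ such that $\beta=C\epsilon^{m+1}$ has the following properties.*

(a) *On $\mathcal N(\gamma)$, $\beta\to0$ as $\mu\to0$. For $z\in\mathcal N(\gamma)$ with $\mu$ small, the point $\tilde z=z(1-2\beta)$ is strictly feasible, $p(\tilde z)\ge\beta p/2$, and $\mu(\tilde z)\le3\beta\mu$.*

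(b) *Suppose that $z_k\in\mathcal N(\gamma)$, that $\mu_k\to0$, and that for all large $k$ the point $z_{k+1}$ results from such a step with $\alpha_k\in[1-2\beta_k,1]$. Then $z_k$ converges with Q-order $m+2$ to a strictly complementary solution, and $\mu_{k+1}=O(\mu_k^{m+2})$.*

*Proof.* On $\mathcal N(\gamma)$ we have $\rho=O(\mu^{-1/3})$, so (4.1) gives

$$\epsilon=O(\mu^{2/3}),\qquad\epsilon^2=O(\mu^{4/3})=O(\min_i s_i).$$

Let $\mu$ be small. By Lemma 2.2 and (1.3), $\sigma=O(\epsilon^{m+2})$. Hence $\nu=\sigma\mu=O(\epsilon^m\delta\min_i s_i)$, which is (2.2). We may therefore choose $C$ so that $\|s^{(m)}/s\|\le\beta$ and $\sigma\le\beta$. Since $\Delta w/w=O(\epsilon)$, we have $\tilde w\ge w/2$. Also $\tilde s=2\beta s+(1-2\beta)s^{(m)}\ge\beta s$. Together with (4.2), this proves (a).

In (b), eventually $\mu_{k+1}\le3\beta_k\mu_k\le\mu_k/2$, so $\sum_k\epsilon_k<\infty$. Since $w_{k+1}/w_k=e+O(\epsilon_k)$, the vectors $w_k$ have a positive limit. It follows that $\epsilon_k=O(\mu_k)$, and hence $\mu_{k+1}=O(\mu_k^{m+2})$. Finally $\delta_k\asymp\mu_k$ and $z_{k+1}-z_k=O(\delta_k)$, so we conclude as in the proof of Theorem 3.1. □

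The next algorithm leaves Mehrotra's direction unchanged and admits his centering rule.

**Algorithm 2 (Longest-Step Predictor-Corrector Method)**

Given a strictly feasible $z_0$, choose $\gamma>0$ with $z_0\in\mathcal N(\gamma)$ and $\gamma\mu_0^{1/3}\le3/4$. For $k=0,1,\dots$ do

(1) Compute the level-1 step at $z_k$, with $\sigma_k$ satisfying (1.3).

(2) Let $\alpha_k$ be the largest $\alpha\in[0,1]$ for which $z_k+\alpha\Delta z$ satisfies $(x,y)\ge0$ and $p_{\min}\ge\gamma\mu^{4/3}$.

(3) Set $z_{k+1}=z_k+\alpha_k\Delta z$. Stop if $\mu_{k+1}=0$.

**Theorem 4.2** *From any strictly feasible point, Algorithm 2 either stops at a solution or generates strictly feasible iterates that converge Q-cubically to a strictly complementary solution. In the latter case $\mu_{k+1}=O(\mu_k^3)$.*

*Proof.* Suppose that the algorithm does not stop. By (4.2), $\mu_k$ is nonincreasing, so all iterates lie in $\mathcal N(\gamma)$. Fix an iterate and put $\theta=\gamma\mu^{1/3}\le3/4$. Then $p\ge\theta\mu e$.

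If $\Delta x^T\Delta y=0$ and $y\Delta x+x\Delta y=r$, then $\Delta x_i\Delta y_i\le r_i^2/(4p_i)$. The positive and negative parts of $\Delta x\Delta y$ have equal sums, so each sum is at most $\sum_i r_i^2/(4p_i)$. For the predictor, $r=-p$, and we get the bounds

$$\Delta x_a\Delta y_a\le p/4,\qquad\|\Delta x_a\Delta y_a\|_1\le n\mu/2,$$

also used by Salahi, Peng and Terlaky. For the full step, $r=\sigma\mu e-p-\Delta x_a\Delta y_a$. Thus $\|r\|_1\le5n\mu/2$ and $\|\Delta x\Delta y\|\le25n^2\mu/(16\theta)$. Since $p(z(\alpha))=p+\alpha r+\alpha^2\Delta x\Delta y$, for $0\le\alpha\le4/5$ we obtain

$$\frac{p_i(z(\alpha))}{\mu}\ge\Big(1-\frac{5\alpha}{4}\Big)\theta+\alpha\sigma-\frac{25n^2\alpha^2}{16\theta}.$$

By (4.2) and the inequality $(1-h)^{4/3}\le(1-h)(1-h/3)$ on $[0,1]$,

$$\frac{\gamma\,\mu(z(\alpha))^{4/3}}{\mu}\le\theta\Big(1-\frac43\alpha(1-\sigma)+\frac{\alpha^2}{3}\Big).$$

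The first right-hand side minus the second equals

$$\alpha\left[\frac{\theta}{12}+\sigma\Big(1-\frac{4\theta}{3}\Big)-\alpha\Big(\frac{25n^2}{16\theta}+\frac{\theta}{3}\Big)\right].$$

Because $n\ge2$ and $\theta\le3/4$, this is nonnegative for $0\le\alpha\le\theta^2/(20n^2)$. All products are positive on that interval, so $x$ and $y$ remain positive on it. Hence $\alpha_k\ge\theta^2/(20n^2)$.

The predictor satisfies

$$\sum_ip_i\left([\Delta x_a/x]_i^2+[\Delta y_a/y]_i^2\right)=n\mu,$$

so $\alpha_a\ge\sqrt{\theta/n}$. By (1.3), $1-\sigma\ge\alpha_a$. Therefore

$$\mu_{k+1}\le\Big(1-\tfrac1{20}\big(\gamma\mu_k^{1/3}/n\big)^{5/2}\Big)\mu_k,$$

which forces $\mu_k\to0$.

For large $k$, Lemma 4.1(a) gives

$$p_{\min}(\tilde z)\ge\tfrac12\beta\gamma\mu^{4/3}\ge\gamma(3\beta\mu)^{4/3}\ge\gamma\,\mu(\tilde z)^{4/3}.$$

Thus $\alpha_k\ge1-2\beta_k$, and Lemma 4.1(b) completes the proof. □

To treat every level $m$ and obtain a polynomial bound, we add a fallback step that uses the same factorization. The division into fast and safe steps follows Wright and Zhang (1996). The safe step and its analysis adapt the potential reduction method of Kojima, Mizuno and Yoshise (1991). Define

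$$\Psi=\sum_i\log(\mu/p_i),\qquad G=\Psi+\tfrac13\log\mu.$$

Writing $\Psi$ as the sum of the nonnegative terms $p_i/\mu-1-\log(p_i/\mu)$ shows that $\Psi\ge\max(0,\log\rho-1)$. Clearly also $\Psi\le n\log\rho$.

**Algorithm 3 (Safeguarded Level-$m$ Method)**

Given a strictly feasible $z_0$, for $k=0,1,\dots$ do

(1) Compute the level-$m$ step at $z_k$, with $\sigma_k$ satisfying (1.3). Stop if $z_k+\Delta z$ solves (1.1).

(2) If some $\alpha\in(0,1]$ gives a strictly feasible point $z_k+\alpha\Delta z$ with $\mu\le\mu_k/2$ and $G\le G(z_k)$, use the largest such $\alpha$ to define $z_{k+1}$.

(3) Otherwise put $\hat\sigma=1$ if $\rho_k\ge2$, and $\hat\sigma=n/(n+\sqrt n)$ if $\rho_k<2$. With all quantities evaluated at $z_k$, set

$$r=\frac{\hat\sigma\mu e-p}{\sqrt p},\qquad\alpha=\frac{\sqrt{p_{\min}}}{4\|r\|_2},\qquad z_{k+1}=z_k+\alpha F'(z_k)^{-1}\big(\hat\sigma\mu\hat e-F(z_k)\big).$$

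The largest $\alpha$ in Step (2) exists. Indeed, $G\to\infty$ at a boundary point with $\mu>0$, and Step (1) excludes a boundary point with $\mu=0$.

**Theorem 4.3** *Let $m\ge1$ and $\eta\in(0,1)$, and let $z_0$ be strictly feasible. Unless it has stopped at a solution, Algorithm 3 satisfies $\mu_k\le\eta\mu_0$ for all*

$$k\ge12\big(\sqrt n\,\log(1/\eta)+\Psi(z_0)\big).$$

*If it never stops, Step (3) is used finitely often, and the iterates are strictly feasible and converge with Q-order $m+2$ to a strictly complementary solution.*

*Proof.* Let $\Phi=\sqrt n\log\mu+\Psi$. Step (2) lowers $\Phi$ by at least $(\sqrt n-\frac13)\log2>1/12$.

In Step (3) we claim that

$$\frac{\sqrt{p_{\min}}\,\|r\|_2}{\hat\sigma\mu}\ge\frac12. \tag{4.3}$$

If $\rho\ge2$, this follows from the component of $r$ at the smallest product. If $\rho<2$, the Cauchy–Schwarz inequality applied to $r^T\sqrt p$ gives $\|r\|_2\ge(1-\hat\sigma)\sqrt{n\mu}=\hat\sigma\sqrt\mu$, and (4.3) follows again.

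Write $x_{k+1}=x(e+a)$ and $y_{k+1}=y(e+d)$. Then $\sqrt p\,(a+d)=\alpha r$ and $\sum_ip_ia_id_i=0$. Hence $\|a\|_2^2+\|d\|_2^2\le1/16$, and $z_{k+1}$ is strictly feasible. Also $\mu_{k+1}=(1-\alpha(1-\hat\sigma))\mu$.

For either value of $\hat\sigma$, the change in $\Phi$ equals the change in $(n/\hat\sigma)\log\mu-\sum_i\log p_i$. Using $-\log(1+h)\le-h+\frac23h^2$ for $|h|\le\frac14$, we bound this change by

$$-\frac{\alpha n(1-\hat\sigma)}{\hat\sigma}-\alpha\sum_i\Big(\frac{\hat\sigma\mu}{p_i}-1\Big)+\frac1{24}=-\frac{\alpha\|r\|_2^2}{\hat\sigma\mu}+\frac1{24}\le-\frac1{12}.$$

The last inequality is (4.3). Since $\Psi\ge0$, the iteration bound follows.

Now suppose that the algorithm never stops. Neither Step (2) nor Step (3) with $\hat\sigma=1$ increases $G$. In the remaining case $\rho_{k+1}\le2(4/3)^2<4$, so $G(z_{k+1})\le n\log4+\frac13\log\mu_0$. Thus $G(z_k)$ is bounded above. Since $\mu^{1/3}\rho\le\exp(G+1)$, all iterates lie in one set $\mathcal N(\gamma)$.

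For large $k$, Lemma 4.1(a) gives $\mu(\tilde z)\le\mu_k/2$ and

$$G(\tilde z)\le G(z_k)+n\log6+\tfrac13\log(3\beta_k)<G(z_k).$$

So Step (2) is taken, with $\alpha\ge1-2\beta_k$, and Lemma 4.1(b) applies. □

## 5 Beyond Cubic Convergence

The example in Section 3 concerns a single step. Several steps together can do much better, because a step that nearly reaches the boundary can make the blocking product as small as we wish. If the barrier parameter is held at a small target $\nu$, later steps can hold that product near $\nu$ while others are brought down to it.

For fixed $\nu>0$, define

$$H(z)=\sum_i(1-\nu/p_i)^2,\qquad M(z)=H(z)-\sum_i\log(x_i+y_i).$$

A product far above the target contributes about one to $H$, and a product at the target contributes zero. The logarithmic term keeps the iterates away from points that are not strictly complementary.

**Algorithm 4 (Fixed-Target Predictor-Corrector Method)**

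Given a strictly feasible $z_0$ and $\nu\in(0,p_{\min}(z_0)]$, for $k=0,1,\dots$ do

(1) Stop if $H(z_k)\le1/4$.

(2) Compute the level-1 step at $z_k$ with barrier parameter $\nu$.

(3) Let $z_{k+1}$ minimize $M$ over the strictly feasible points $z_k+\alpha\Delta z$, $\alpha\in[0,1]$.

The minimum exists because $M\to\infty$ at the boundary.

**Theorem 5.1** *For every $\bar\xi>0$ there are $\bar\mu>0$ and an integer $K$, depending only on $A,b,c$ and $\bar\xi$, with the following property. Let $z_0$ be strictly feasible, with $x_0+y_0\ge\bar\xi e$ and $\mu_0\le\bar\mu$. Then, for every $\nu\in(0,p_{\min}(z_0)]$, Algorithm 4 stops within $K$ iterations at a strictly feasible point satisfying*

$$\tfrac23\nu\le x_iy_i\le2\nu,\qquad i=1,\dots,n.$$

*Proof.* The final inequalities follow from $H\le1/4$, so we need only bound the number of iterations. We take $\bar\mu\le1$ and decrease it as needed. All implied constants are independent of $\nu$, $k$, $z_0$ and $\bar\mu$.

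*Uniform bounds.* By (4.2), $\nu\le\mu_{k+1}\le\mu_k\le\bar\mu$. By (4.1), $x+y$ is bounded and $\delta=O(\bar\mu)$. Hence $M$ is bounded below along the iterates, while

$$M(z_k)\le M(z_0)\le n-n\log\bar\xi.$$

It follows that $H(z_k)=O(1)$ and that every component of $x_k+y_k$ is bounded away from zero. For small $\bar\mu$, each iterate therefore has $w_i\asymp1$ and $u:=\nu/p=O(1)$. It remains to show that every iteration lowers $M$ by a fixed positive amount.

*Estimates of the step.* Put $a=\Delta w/w$ and $d=s^{(1)}/s$, so that

$$w(\alpha)=w(e+\alpha a),\qquad s(\alpha)=s\big(e+\alpha(d-e)\big). \tag{5.1}$$

By (2.4), (2.5) and the case $j=0$ of Lemma 2.2,

$$a+d=u+O(\delta). \tag{5.2}$$

Since $z$ is feasible, $s$ and $s^{(1)}$ lie in $W$, and $t=\Delta w-L\Delta s$ lies in $T$. For any $v\in W$, (5.2) gives

$$t+\frac ws\,(s^{(1)}-v)=w\Big(u-\frac vs\Big)-L\Delta s+O(\delta). \tag{5.3}$$

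Here $\|\Delta s\|\le\delta(1+\|d\|)=O(\delta(1+\|a\|))$. Apply Lemma 2.1 to bound $t$, use $wa=t+L\Delta s$, and absorb the term $O(\delta\|a\|)$. This yields

$$\|a\|=O\big(\|u-v/s\|+\delta\big)\qquad\text{for every }v\in W. \tag{5.4}$$

Taking $v=0$ shows that $a$ and $d$ are $O(1)$ and that $\Delta s=O(\delta)$.

Next we show that

$$e^Ta\ge-O(\delta). \tag{5.5}$$

By Lemma 2.1 and $\dim T+\dim W=n$, we can write $\nu/s=t'+(w/s)v'$ with $t'\in T$ and $v'\in W$. Subtracting this from (5.3) with $v=0$ and applying Lemma 2.1 gives $t-t'=O(\delta)$. Thus $a=t'/w+O(\delta)$. Taking the inner product of the decomposition with $st'/w$, and using $t'\perp v'$, gives

$$\nu\sum_i t_i'/w_i=\sum_i s_i(t_i')^2/w_i\ge0.$$

This proves (5.5).

Finally, $x+y=w+s$. For $\alpha\in[0,1]$ with $\alpha\|a\|\le1/2$ and $z(\alpha)$ strictly feasible, we therefore have

$$M(z(\alpha))-M(z)=H(z(\alpha))-H(z)-\sum_i\log(1+\alpha a_i)+O(\delta). \tag{5.6}$$

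Let $R=\sum_iu_i(1-u_i)^2$. Let $\zeta\in(0,1/4]$ be a constant, to be fixed in Case 1, and take $\bar\mu$ so small that $\delta\le\zeta$.

*Case 1: $R<\zeta^2$.* Let $I=\{i:u_i>1/2\}$. Then $|1-u_i|\le2\zeta$ for $i\in I$, and $u_i\le4\zeta^2$ for $i\notin I$. Some index lies outside $I$, since otherwise $H\le2R<1/4$ and the algorithm would have stopped.

The restriction map $v\mapsto v_I$ on $W$ has a linear right inverse on its range, and there are finitely many sets $I$. Since $s\in W$, there is $v\in W$ with $v_I=s_I$ and $\|v\|=O(\|s_I\|)=O(\nu)$. If $I$ is empty, take $v=0$. For $i\notin I$ we have $v_i/s_i=O(\nu/s_i)=O(u_i)$. Hence $u-v/s=O(\zeta)$, and (5.4) gives $a=O(\zeta)$. By (5.1) and (5.2),

$$p_i(z(\alpha))/\nu=1+O(\zeta)\qquad\text{for } i\in I,\ \alpha\in[0,1]. \tag{5.7}$$

The products outside $I$ start above $\nu$. Let $\bar\alpha$ be the first steplength in $[0,1]$ at which one of them equals $\nu$, and let $\bar\alpha=1$ if there is none. In the latter event, $\sum_ip_i(z(1))=n\nu$ and (5.7) show that all of them equal $(1+O(\zeta))\nu$ at $\bar\alpha$. In either event, for small $\zeta$ all products are positive on $[0,\bar\alpha]$, so $z(\bar\alpha)$ is strictly feasible.

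Compare the terms of $H$ at $z$ and at $z(\bar\alpha)$. Those in $I$ are $O(\zeta^2)$ at both points. Those outside $I$ are at least $1-8\zeta^2$ at $z$ and at most one at $z(\bar\alpha)$, and at least one of them is $O(\zeta^2)$ at $z(\bar\alpha)$. By (5.6),

$$M(z(\bar\alpha))-M(z)\le-1+O(\zeta).$$

The implied constants do not depend on $\zeta$. Fix $\zeta$ so that this change is at most $-1/2$.

*Case 2: $R\ge\zeta^2$.* Since $a$ and $d$ are bounded, $z(\alpha)$ is strictly feasible for all $\alpha$ below a small positive constant. For such $\alpha$, (5.1) and (5.2) give

$$\nu/p(z(\alpha))=u+\alpha u(e-u)+O(\alpha^2+\delta).$$

Thus $H(z(\alpha))=H(z)-2\alpha R+O(\alpha^2+\delta)$. By (5.5) and (5.6),

$$M(z(\alpha))-M(z)\le-2\alpha\zeta^2+C(\alpha^2+\delta)$$

for a constant $C$. Fix such an $\alpha>0$ with $C\alpha\le\zeta^2/2$, and then take $\bar\mu$ so small that $C\delta\le\alpha\zeta^2/2$. The decrease is at least $\alpha\zeta^2$.

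In both cases Step (3) lowers $M$ by a positive amount that does not depend on $\nu$. The upper and lower bounds on $M$ now give $K$. □

**Corollary 5.2** *For every strictly feasible $z_0$ there are integers $k_0$ and $K$ with the following property. For any positive numbers $\eta_1,\eta_2,\dots$, the barrier parameters and steplengths of the predictor-corrector method can be chosen so that it either stops at a solution or remains strictly feasible and satisfies*

$$\mu_k\le\eta_j\qquad\text{for all } j\ge1 \text{ and } k\ge k_0+jK.$$

*In particular, they can be chosen so that it either stops at a solution or drives $\mu_k$ to zero with infinite R-order.*

*Proof.* Run Algorithm 2 with Mehrotra's centering rule, and suppose that it does not stop. By Theorem 4.2, the components of $x_k+y_k$ are bounded away from zero. By (4.1), the same holds for all strictly feasible points with $\rho\le3$ and $\mu\le1$. Let $\bar\xi$ be a common lower bound. Take $\bar\mu\le1$ and $K$ from Theorem 5.1, and let $k_0$ be the first index with $\mu_{k_0}\le\bar\mu$.

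From $z_{k_0}$, run Algorithm 4 repeatedly. In the $j$th run use $\nu=\min(\eta_j/2,\,p_{\min}/4)$, with $p_{\min}$ evaluated at the starting point of that run. Each run takes between one and $K$ iterations and never increases $\mu$. It ends with $\mu\le\eta_j$ and $\rho\le3$, so Theorem 5.1 applies to the next run.

For the last assertion, take $\eta_j=\exp(-\exp(j^2))$. Then $\mu_k^{1/q^k}\to0$ for every $q>1$. □

Exact solutions can already be obtained in finitely many steps by introducing other linear systems, such as the projection of Ye (1992) or the layered least squares step of Vavasis and Ye (1996). Stoer, Wechs and Mizuno (1998) also describe finitely terminating variants of their methods. Theorem 5.1 obtains an accuracy-independent bound from Mehrotra's two linear systems alone, by choosing only $\nu$ and $\alpha$.

## 6 Concluding Remarks

The composite Newton interior-point method keeps the classical order $m+2$ while its iterates stay positive, even when the Jacobian is singular at the solution. The reason is that each corrector improves the relative accuracy of every vanishing component, and relative accuracy determines the step to the boundary. Given a strictly feasible start, Algorithm 2 turns strict complementarity and convergence of the iterates from hypotheses into conclusions, and it needs no nondegeneracy.

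The results have several limits. For infeasible starting points we have proved only local convergence. The polynomial bound is proved for Algorithm 3 and is not claimed for Algorithm 2. Section 5 concerns R-order rather than Q-order, and we give no computable values for $\bar\mu$ and $K$. All statements assume exact arithmetic, and we report no numerical experiments. It would be useful to know whether $K$ can be bounded by a polynomial in $n$ alone for well-centered starting points with sufficiently small gap.
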